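# *Principal Score Degeneration from Two Expectations*

Claude

*Autonomous unpublished manuscript*

*ABSTRACT* — The principal score of a data set is the top eigenvalue of its absolute correlation matrix divided by the data size. The main theorem of Chen et al. (2018) says that this score degenerates to the background correlation, at an explicit rate, when the number of correlated anomalies grows like a sublinear power of the data size. We give a short proof from first principles. It bounds the expectations of the score and of its fourth power, then combines them through one polynomial identity. It needs no limit theorem, no exponential tail inequality and no control of individual rows. A few more lines double the exponent of the rate for a positive background mean, and show that the new rate is optimal.

## I. INTRODUCTION

*Correlated anomaly detection* looks for groups of data vectors that move together, such as the request patterns of a botnet. A common detector raises an alert when the *principal score* $\rho$ of a time window exceeds a threshold. Chen, Yu, Ling, Song, Quan, Hu and Yan [1] explain why this detector fails on large windows. By their Proposition 1, if $O(n^m)$ anomalies with $m<1$ lie among about $n$ normal vectors, then with high probability $\rho$ exceeds the mean background correlation $\mu$ by at most a vanishing amount. They call this *principal score degeneration*, and it motivates both of their algorithms.

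The usual proofs face one of *two obstacles*.

- *Simultaneous control of all rows*. The top eigenvalue is at most the largest row sum. To use this bound at the stated rate, one needs a tail estimate strong enough to cover every row at once.
- *The norm of the noise*. One can instead subtract the mean from the matrix and bound the norm of the remainder. Reaching the stated rate this way takes high moments, a net argument or a matrix concentration inequality.

We avoid both by working with the uncentered matrix and taking expectations at once. Up to small errors, averaging the entries gives $\mathbb{E}\rho\ge\mu$, and averaging over closed walks of length four gives $\mathbb{E}\rho^4\le\mu^4$. Since $x^4$ is strictly convex, both can hold only if $\rho$ is nearly constant. The quantitative form of this remark gives exactly the rate in [1].

The *main contribution* of this paper is the resulting proof, given in Section III.B. Section III.C derives the optimal rate, and Section IV compares the proof with the alternatives.

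## II. RELATED WORKS

The proof in [1] bounds the top eigenvalue by the largest row sum. It studies that maximum through the central limit theorem, Gaussian tail asymptotics, factorial moments, Carleman's condition and a Poisson limit. A shorter route is standard for random graphs, and is recalled for example in the introduction of [2]: the top eigenvalue lies between the average and maximum degrees, and both concentrate. With Hoeffding's inequality [3] and a union bound, this route also proves the theorem of [1]. It is the simplest earlier argument we know for the full statement, and we take it as our baseline.

Finer results are known for matrices without anomalies. For bounded independent entries of positive mean, [4] shows that the top eigenvalue is asymptotically normal with bounded variance, using traces of high powers to control the centered matrix. Concentration of eigenvalues is derived from Talagrand's inequality in [5].

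The work closest to ours is that of Chung, Graham and Wilson [6] on quasi-random graphs. They place the top eigenvalue between the average degree and the fourth root of the number of closed four-step walks. Our inequalities (1) and (2) start from this idea of theirs. The notes [7] use the same two counts to obtain the leading order of the top eigenvalue of a random graph. What we add is step (3), an elementary convexity identity that turns the two one-sided expectation bounds directly into a mean-square bound. Neither count then has to be shown to concentrate, and the anomalies enter only through the fraction of entries they occupy. Our proofs do not rely on any of the cited results.

## III. MODEL AND PROOFS

### A. Problem Statement

As in [1], the *data matrix* $\mathbf{X}$ has $N=n+k+1$ columns, of which a fixed set of $k$ are *anomalies*. Its *correlation matrix* $\mathbf{P}=(P_{ij})$ holds the absolute pairwise correlations, so it is symmetric, with entries in $[0,1]$ and unit diagonal. The *principal score* is $\rho=\lambda_1/N$, where $\lambda_1$ is the largest eigenvalue of $\mathbf{P}$.

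Call a position $(i,j)$ *exceptional* if $i=j$ or if both $i$ and $j$ are anomalies. Call all other positions *background*. The fraction of exceptional positions is

$$\varepsilon=\frac{N+k(k-1)}{N^2},\qquad\text{so}\qquad \frac1N\le\varepsilon\le\frac1N+\frac{k^2}{N^2}.$$

**Assumption 1**. The background entries above the diagonal are independent and have a common mean $\mu$, which does not depend on $n$.

This is the hypothesis of [1], without the requirement of a common variance. The correlations between anomalies are arbitrary and may depend on the background.

The statement in [1] uses the letter $m$ for both the growth exponent of $k$ and the exponent of the error. We call the second exponent $\alpha$, and we allow $k$ either to stay fixed or to grow. The proof in [1] also divides $\lambda_1$ by $n$ instead of $N$. This changes $\rho$ by at most $(k+1)/n=O(n^{m-1})$, so Proposition 1 below holds for both normalizations.

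### B. Principal Score Degeneration

The following is Proposition 1 of [1], with its upper bound strengthened to a two-sided bound.

**Proposition 1**. *Degeneration of the Principal Score*. Suppose Assumption 1 holds and $k=O(n^m)$ with $m\in[0,1)$. As $n\to\infty$, we have $\mathbb{E}\rho\to\mu$, and for every $0\le\alpha<\min\{\frac12,1-m\}$,

$$|\rho-\mu|\le o(n^{-\alpha})\quad\text{with probability tending to }1.$$

*Proof*. The Rayleigh quotient of the all-ones vector shows that $\rho$ is at least the average entry of $\mathbf{P}$. Hence $\rho\ge0$ and

$$\mathbb{E}\rho\ \ge\ \frac1{N^2}\sum_{i,j}\mathbb{E}P_{ij}\ \ge\ (1-\varepsilon)\mu. \tag{1}$$

The eigenvalues are real, so $\lambda_1^4\le\operatorname{tr}\mathbf{P}^4$, and

$$\mathbb{E}\rho^4\ \le\ \frac1{N^4}\sum_{a,b,c,d}\mathbb{E}\,[P_{ab}P_{bc}P_{cd}P_{da}]\ \le\ \mu^4+6\varepsilon. \tag{2}$$

Indeed, the terms with an exceptional factor, or with $a=c$ or $b=d$, make up a fraction at most $4\varepsilon+2/N\le6\varepsilon$ of all terms, and each is at most $1$. Every other term has four distinct indices and four independent background factors, so it equals $\mu^4$.

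Since $\rho,\mu\ge0$,

$$\rho^4-4\mu^3\rho+3\mu^4=(\rho-\mu)^2(\rho^2+2\mu\rho+3\mu^2)\ \ge\ 3\mu^2(\rho-\mu)^2. \tag{3}$$

Taking expectations and inserting (1) and (2) gives

$$3\mu^2\,\mathbb{E}(\rho-\mu)^2\ \le\ 6\varepsilon+4\mu^4\varepsilon\ \le\ 10\varepsilon.$$

If $\mu=0$, the background entries vanish almost surely, and we have instead $\rho^2\le N^{-2}\operatorname{tr}\mathbf{P}^2\le\varepsilon$. In both cases,

$$\mathbb{E}(\rho-\mu)^2=O(\varepsilon)=O(n^{-2\beta}),\qquad \beta=\min\{\tfrac12,1-m\}.$$

In particular $\mathbb{E}\rho\to\mu$. For $\alpha<\gamma<\beta$, Markov's inequality gives $\mathbb{P}(|\rho-\mu|>n^{-\gamma})=O(n^{2\gamma-2\beta})\to0$, and $n^{-\gamma}=o(n^{-\alpha})$. ∎

The proof shows where the two exponents come from. The error bound is the square root of the fraction of exceptional entries. The diagonal contributes the exponent $\frac12$, and the anomaly block contributes $1-m$. For detection, the consequence is that any fixed alert threshold above $\mu$ is crossed with probability tending to zero, however strongly the anomalies are correlated.

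### C. Optimal Rate

The proof of the main theorem is complete. We now show that the same inequalities also give the true size of the error, which is $\varepsilon$ rather than $\sqrt\varepsilon$ when $\mu>0$.

**Proposition 2**. *Exact Order of Degeneration*. Suppose Assumption 1 holds with $\mu>0$. For all $n$ and $k$,

$$\mathbb{E}|\rho-\mu|\le\Big(\frac{3}{2\mu^3}+4\Big)\varepsilon.$$

If moreover every correlation between two anomalies has mean at least $\tilde\mu$, where $\mu<\tilde\mu\le1$, then $\mathbb{E}\rho-\mu\ge(\tilde\mu-\mu)\varepsilon$.

*Proof*. The left side of (3) is non-negative, which means $4\mu^3(\rho-\mu)\le\rho^4-\mu^4$. By (2),

$$\mathbb{E}(\rho-\mu)\le\frac{3\varepsilon}{2\mu^3}.$$

Let $Z=2N^{-2}\sum(P_{ij}-\mu)$, summed over background positions with $i<j$. There are at most $N^2/2$ independent summands, each of mean zero and variance at most $\frac14$. Therefore $\mathbb{E}|Z|\le(\mathbb{E}Z^2)^{1/2}\le1/N\le\varepsilon$.

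Since $\rho$ is at least the average entry, $\rho\ge(1-\varepsilon)\mu+Z$. Writing $x_+=\max\{x,0\}$, we obtain $\mathbb{E}(\mu-\rho)_+\le2\varepsilon$. The upper bound follows from $|\rho-\mu|=(\rho-\mu)+2(\mu-\rho)_+$.

Under the additional hypothesis, every exceptional entry has mean at least $\tilde\mu$. The first inequality in (1) then gives $\mathbb{E}\rho\ge(1-\varepsilon)\mu+\varepsilon\tilde\mu$. ∎

For fixed $0<\mu<\tilde\mu$, the mean error thus has exact order $1/N+k^2/N^2$. By Markov's inequality, when $\mu>0$ Proposition 1 holds for $\rho=\lambda_1/N$ throughout the doubled range $\alpha<\min\{1,2(1-m)\}$.

The proof in [1] ends with the more explicit high-probability bound $\rho<\mu+\sigma\sqrt{2\log n/n}+(k+1)/n$, where $\sigma^2$ is the background variance. For fixed $\sigma>0$, this also follows from Proposition 2 and Markov's inequality. Indeed, $\sigma>0$ forces $\mu>0$, and $\varepsilon$ is of smaller order than the sum of the two error terms.

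## IV. COMPARISON AND EVALUATION

Table 1 lists what each approach needs to reach the full range of $\alpha$ in Proposition 1.

*Table 1 Ingredients of the Proofs*

| Approach | Upper bound on $\lambda_1$ | Probabilistic input |
|---|---|---|
| Original proof [1] | Largest row sum | Normal approximation in the tail, factorial moments, Poisson limit |
| Baseline, after [2, 3] | Largest row sum | Hoeffding's inequality, union bound over rows |
| Centering, after [4] | $N\mu$ plus the norms of the noise and the exceptional part | Counting closed walks of arbitrarily large length |
| Section III.B | $(\operatorname{tr}\mathbf{P}^4)^{1/4}$ | Mean of a product of four independent entries, Markov's inequality |

We make three remarks on the comparison.

1) The baseline is short once Hoeffding's inequality is quoted, but that inequality carries its probabilistic content. A complete version must bound a moment generating function, apply the exponential Markov inequality and optimize its parameter. It must then sum over rows and convert the tail bound into a bound on the mean. In Section III.B, the count (2) and the identity (3) replace all of these steps.

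2) Our proof uses less of the hypothesis. Both propositions hold, with the same proofs, if only every four distinct background entries above the diagonal are independent. Hoeffding's inequality does not apply in that setting. Under full independence, the baseline does give exponential tail bounds, which our argument does not give and the theorem does not assert.

3) Leaving the matrix uncentered is what makes the fourth power sufficient. After centering, the fourth-moment estimate gives a noise term of order $(1/N)^{1/4}$, which misses the required rate. Without centering, the fourth root is taken near $\mu^4>0$, where it has a bounded derivative, so $(\mu^4+6\varepsilon)^{1/4}=\mu+O(\varepsilon)$.

## V. CONCLUSION & FUTURE WORK

Principal score degeneration follows from a lower bound on $\mathbb{E}\rho$, an upper bound on $\mathbb{E}\rho^4$ and the factorization of a quartic. The argument proves the full theorem of [1] in two-sided form, needs only four-wise independence, and extends to the optimal rate.

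Correlations computed from actual data vectors are generally dependent. Since independence enters Proposition 1 only through (2), a natural next step is to estimate this four-cycle average directly in models of server logs or price series.
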